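# COPS AND INVISIBLE ROBBERS: THE WORST-CASE COST OF DRUNKENNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. The *invisible cost of drunkenness* $F_i(G)$ of Kehagias, Mitsche and Prałat is the ratio of the expected times that $c(G)$ cops need to capture an adversarial and a randomly walking invisible robber, where $c(G)$ is the cop number. We study its maximum over connected graphs with at most $n$ vertices. For cop number 1 the maximum is $2^n$, up to a polynomial factor. For cop number $k\ge2$ and $n\ge 2000k^2$, its logarithm is $(\Theta(n/k))^{k+1}$. Hence $F_i(G)$ can reach $\exp\exp(\Omega(\sqrt n\log n))$, which is best possible if Meyniel's conjecture holds. We also show that the general upper bound of Kehagias, Mitsche and Prałat on the adversarial capture time cannot be replaced by any smaller fixed power of itself. Finally, for fixed $0<\varepsilon<1/3$ and large $n$, we construct graphs of cop number $k=\lfloor n^{\varepsilon/2}\rfloor$ on which even $n^{1/2-\varepsilon}$ cops need expected time at least $2^{2^k}$. Against a visible robber on these graphs, $k$ cops need exactly $2^k+1$ turns, and the additional cops do not save a single turn.

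## 1. Introduction

In *Cops and Robber* (CR), due to Nowakowski and Winkler [11] and Quilliot [12], a team of cops and a robber take turns moving on a connected graph $G$ with $n$ vertices. The least number of cops that can force a capture is the *cop number* $c(G)$. Meyniel's conjecture asserts that $c(G)=O(\sqrt n)$.

Kehagias, Mitsche and Prałat [7] studied the version (CiR) in which the robber sees the cops but is himself invisible. If they randomize, $c(G)$ cops still succeed in finite expected time. This time is denoted by $ct_i(G)$ for an *adversarial* robber and by $dct_i(G)$ for a *drunk* one, who performs a random walk. The ratio $F_i(G)=ct_i(G)/dct_i(G)$ is the *invisible cost of drunkenness* (iCOD). The largest iCOD computed in [7] is $n$, for stars. The general upper bound [7, Lemma 5.2] is far larger:

$$ct_i(G)\le U(G):=(\hat T+D)\,(\Delta+1)^{\hat T}\,n. \tag{1}$$

Here $D$ is the diameter, $\Delta$ is the maximum degree, and $\hat T$ is the time that $c(G)$ cops need against a visible robber. The cops achieve (1) by guessing every move of the robber. We ask how far this bound can be improved.

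Isler and Karnad [6] showed that loss of visibility can increase the capture time exponentially on graphs with cop number 1. For the visible robber, the largest possible $\hat T$ is $\Theta(n)$ for cop number 1 [1]. For fixed cop number $k\geq 2$ it is $\Theta(n^{k+1})$, as proved by Brandt, Emek, Uitto and Wattenhofer [3] and by Kinnersley [9]. When $k$ grows, their constructions make $\hat T$ exponential in a power of $n$. All earlier lower bounds on $ct_i(G)$ that we know of are at most singly exponential.

The effect of using more than $c(G)$ cops was studied in [2]. We know of no earlier example in which $c(G)+1$ cops need superpolynomial time against a visible robber. Lower bounds that survive a surplus of resources are known in proof complexity [13], and for the "compressed" cop–robber game used there [4], whose rules differ from those of CR.

We prove three main results.

1. For cop number 1, the largest iCOD is $2^n$ up to a polynomial factor. In this case (1) gives only $2^{O(n\log n)}$.
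2. For cop number $k\ge2$ and $n\ge2000k^2$, the binary logarithm of the largest iCOD lies between $(n/25k)^{k+1}$ and $(11n/k)^{k+1}$. In particular, the iCOD can be doubly exponential in a power of $n$.
3. For every small $\varepsilon>0$ there are graphs with $\hat T$ exponential in a power of $n$ and $ct_i(G)\ge U(G)^{1-\varepsilon}$. With other parameters, the same construction has cop number at most $n^{\varepsilon/2}$, and yet $n^{1/2-\varepsilon}$ cops need time $\exp(n^{\Omega(\varepsilon)})$ in CR and $\exp\exp(n^{\Omega(\varepsilon)})$ in CiR.

Section 2 fixes notation and collects tools. Section 3 gives upper bounds. Sections 4, 5 and 6 contain the three constructions, and Section 7 lists open problems.

## 2. Preliminaries

We use the following conventions.

(1) Games are played on finite, simple, connected graphs with at least two vertices. Closed neighbourhoods are denoted by $N[\cdot]$. We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$.

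(2) In turn $0$ the cops choose their positions $X_0$, and then the robber chooses $Y_0$. In turn $t\ge1$ the cops move to $X_t$, and then the robber moves to $Y_t$. Each of them may traverse one edge or stay in place. The *capture time* $T$ is the first turn during which a cop and the robber share a vertex.

(3) The adversarial robber knows all past moves, but not the cops' future random choices. The drunk robber performs a simple random walk from a uniformly random vertex.

(4) For $K\ge c(G)$ cops, $ct^{(K)}(G)$ and $ct_i^{(K)}(G)$ are the values of the games against the visible and the invisible adversarial robber, with payoff $E(T)$. For existence see [7, Theorem 4.2] and [8, Theorem 3.11]. The superscript is omitted when $K=c(G)$, so $\hat T=ct(G)$.

(5) A vertex is *guarded* if it lies in the closed neighbourhood of a cop. A robber who ends a turn on an unguarded vertex survives the cops' next move. A visible robber who ends it on a guarded vertex can be caught by that move.

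(6) $\Phi_k(n)$ is the maximum of $F_i(G)$ over graphs with cop number $k$ and at most $n$ vertices, and $\Phi(n)=\max_k\Phi_k(n)$.

We quote two theorems. The second is needed only for the upper bounds in Corollary 5.2.

**Theorem 2.1** ([11, 12]). *We have $c(G)=1$ if and only if the vertices can be numbered $1,\dots,n$ so that for each $j\ge2$ there is $p(j)<j$ with $N[j]\cap[j]\subseteq N[p(j)]$.*

**Theorem 2.2** (Erde [5, Theorems 1.1 and 1.2]). *Every connected graph with $n$ vertices and diameter $D$ satisfies $c(G)=O(n^{3/4}\log n)$ and $c(G)=O(D\sqrt n\log^2n)$.*

The drunk capture time affects our estimates only by a polynomial factor.

**Lemma 2.3.** *For every $G$ we have $1/2\le dct_i(G)\le n^3$.*

*Proof.* The smaller colour class of a spanning tree dominates $G$, so $c(G)\le n/2$. The drunk robber therefore survives turn $0$ with probability at least $1/2$.

For the upper bound the cops stand still. A random walk reaches a given neighbour of its starting vertex in expected time at most $2|E(G)|\le n^2$. Sum this along a shortest path to a cop. $\square$

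Our robber strategies are organized into *runs*. A run begins in some turn, and in a later turn it may *end* or *fail*. After a failure the robber stands still.

**Lemma 2.4.** *Suppose that a robber strategy against $K\geq c(G)$ cops has the following properties.*

*(a) At most one run begins in each turn.*

*(b) Until a run fails, the robber ends every turn on an unguarded vertex.*

*(c) Against any cop strategy and for every $t$, the probability that a run begins in turn $t$ and later fails is at most $\eta$.*

*Then $ct_i^{(K)}(G)\ge 1/(2\eta)$.*

*Proof.* If $T\le t$, then a run that began in one of the turns $0,\dots,t-1$ has failed. Thus $\Pr(T\le t)\le t\eta$, and

$$E(T)=\sum_{t\ge0}\Pr(T>t)\ge\int_0^{1/\eta}(1-t\eta)\,dt=\frac1{2\eta}.\qquad\square$$

## 3. Upper Bounds for General Graphs

The cops can improve on (1) in the worst case by guessing an entire play at once.

**Lemma 3.1.** *Suppose that a deterministic strategy $\sigma$ for $K$ cops captures the visible robber within $\tau$ turns and can produce at most $P$ different nonempty sequences $(X_1,\dots,X_T)$. Then $ct_i^{(K)}(G)\le2\tau P$.*

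*Proof.* The cops play in rounds, each starting from the initial position of $\sigma$. In a round they choose one of the sequences uniformly at random, follow it, and retrace their steps. This takes at most $2\tau$ turns.

It suffices to consider a deterministic robber strategy. Given the history before a round, the robber's moves in the round are determined by those of the cops. Playing $\sigma$ against these replies, with his current vertex as his initial vertex, produces one of the sequences. If the cops choose that sequence, they capture him. So each round succeeds with conditional probability at least $1/P$. $\square$

**Theorem 3.2.** *Let $G$ have $n$ vertices and cop number $k$.*

*(a) Both $\log ct_i(G)$ and $\log F_i(G)$ are at most $(11n/k)^{k+1}$.*

*(b) If $k=1$, then $ct_i(G)\le n^22^n$.*

*Proof.* (a) A position with the cops to move consists of a multiset of $k$ vertices and the robber's vertex. There are $B=n\binom{n+k-1}{k}\geq 4$ positions. Under an optimal deterministic cop strategy, the optimal number of remaining turns strictly decreases from each position to the next. Hence the *set* of positions in a play determines their order, and so determines the cops' moves.

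Lemma 3.1 applies with $\tau=B$ and $P=2^B$. By Lemma 2.3, both logarithms are at most

$$\log(4B2^B)\le2B\le2n(2en/k)^k\le(11n/k)^{k+1}.$$

(b) We count the plays of the classical shadow strategy. Number the vertices as in Theorem 2.1. Call $v,p(v),p(p(v)),\dots,1$ the *chain* of $v$, and let $\rho_j(v)$ be its first term that is at most $j$. The map $\rho_j$ is the composition of the folds $i\mapsto p(i)$ for $i=n,\dots,j+1$. It therefore sends adjacent vertices to adjacent or equal vertices.

Put $X_0=X_1=1$. Suppose that $X_t$ lies on the chain of $Y_{t-1}$ and differs from $Y_{t-1}$. Let $u_t$ be the term preceding $X_t$, so that $X_t=p(u_t)$ and $\rho_{u_t}(Y_{t-1})=u_t$. The cop next moves to

$$X_{t+1}=\rho_{u_t}(Y_t)\in N[u_t]\cap[u_t]\subseteq N[X_t].$$

This vertex lies on the chain of $Y_t$. If it is not $Y_t$, then $u_{t+1}>u_t$.

Hence $T\le n$, and the cop's sequence is determined by the set $\{u_1,\dots,u_{T-1}\}\subseteq\{2,\dots,n\}$ together with $X_T$. Apply Lemma 3.1 with $\tau=n$ and $P=n2^{n-1}$. $\square$

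## 4. The Cost of Drunkenness for One Cop

The base 2 in Theorem 3.2(b) cannot be lowered.

**Theorem 4.1.** *For every $n\ge32$ there is an $n$-vertex graph $G$ with $c(G)=1$ and $ct_i(G)\ge 2^n/(512n^5)$.*

Together with Lemma 2.3 and Theorem 3.2(b), this gives the following.

**Corollary 4.2.** *For $n\geq 32$ we have $2^n/(512n^8)\le\Phi_1(n)\le2n^22^n$.*

*Proof of Theorem 4.1.* Let $L=\lceil\log n\rceil$ and $M=n-2L-1$, so that $L\geq 5$ and $M\ge3L$. The graph has three parts.

- The *line* has vertices $0,\dots,M-1$. Two of them are adjacent if they differ by at most $L$.
- The *cycle* is $v_0v_1\dots v_{2L-1}$. The vertex $v_j$ is also adjacent to all line vertices congruent to $j$ modulo $L$.
- The vertex $z$ is adjacent to the whole cycle and to $0,\dots,L-1$.

Delete the line vertices $r=M-1,\dots,L$ in this order. When $r$ is deleted, its remaining closed neighbourhood lies in $N[r-L]$. The vertex $z$ dominates what is left. Thus $c(G)=1$ by Theorem 2.1.

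Put $\lambda=2(1-2^{-L})$. Below, $\xi$ always denotes a fresh random variable with

$$\Pr(\xi=j)=\frac{2^{-j}}{1-2^{-L}}\le\lambda^{-j}\qquad(j\in[L]).$$

Between runs the robber is at some $v_j$. If the cop is not at $z$ after her move, she guards at most one of $v_{j-1},v_{j+1}$, and he moves to an unguarded one. If she is at $z$, he begins a run: he moves to the neighbour of $v_j$ in $\{L,\dots,2L-1\}$ and sets $a=L-1$. In turn $0$ he acts as if he stood on a cycle vertex not occupied by the cop.

During a run, the following holds at the end of each turn:

> We have $L-1\le a<M-L$. The robber is at a line vertex $r\in\{a+1,\dots,a+L\}$. The cop is at $z$ or at a line vertex that is at most $a-L$.

In particular $r$ is unguarded. The cop's next move takes her to the cycle, to $z$, or to a line vertex $x\le a$. The robber replies as follows.

(1) If she is on the cycle, or at $x\not\equiv r\pmod L$, then one of the two antipodal cycle neighbours of $r$ is unguarded. He moves there, and the run ends.

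(2) If she is at $z$, he moves to $a+\xi$.

(3) If she is at $x\equiv r\pmod L$, then $x\le r-L$. He sets $a=r$. If now $a\ge M-L$, the run fails. Otherwise he moves to $a+\xi$.

These moves are legal and preserve the invariant.

Consider a run that begins in turn $t_0$. Let $Z_t$ be the value of $\lambda^a$ at the end of turn $t$, with $Z_t=0$ once the run has ended and $Z_t$ frozen once it has failed. Then $Z_{t_0+1}\le\lambda^{2L}$.

If the run is still in progress after a turn $t>t_0$, the robber is at $a+\xi$, and the cop's next move is independent of this $\xi$. If she goes to $z$, then $Z_{t+1}=Z_t$. Otherwise at most one value $j$ of $\xi$ avoids case (1), and it contributes at most $\lambda^{-j}\lambda^{a+j}=Z_t$ to the conditional expectation of $Z_{t+1}$. So $(Z_t)_{t>t_0}$ is a nonnegative supermartingale.

Failure requires $Z_t\ge\lambda^{M-L}$, and so has probability at most $\eta=\lambda^{3L-M}$. Since $n\le2^L<2n$, Lemma 2.4 gives

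$$ct_i(G)\ge\tfrac12\,2^{\,n-5L-1}(1-1/n)^n\ge\frac{2^n}{512n^5}.\qquad\square$$

## 5. The Cost of Drunkenness Can Be Doubly Exponential

We now match Theorem 3.2(a).

**Theorem 5.1.** *For $k\ge2$ and $n\ge2000k^2$,*

$$\Big(\frac n{25k}\Big)^{k+1}\le\log\Phi_k(n)\le\Big(\frac{11n}k\Big)^{k+1}.$$

*The lower bound is witnessed by a graph of diameter at most 4.*

**Corollary 5.2.** *The quantity $\log\log\Phi(n)$ is $\Omega(\sqrt n\log n)$ and $O(n^{3/4}\log^2n)$. If Meyniel's conjecture holds, it is $\Theta(\sqrt n\log n)$. If the maximum is restricted to graphs of diameter at most a fixed $D_0\ge4$, it is $n^{1/2+o(1)}$ unconditionally.*

*Proof.* For the lower bounds take $k=\lfloor\sqrt{n/2000}\rfloor$. For the upper bounds, Theorem 3.2(a) gives $\log F_i(G)\le(11n)^{c(G)+1}$. Now apply Theorem 2.2 or Meyniel's conjecture. $\square$

The outline of our construction comes from work on the visible game [3, 9]; see also [10]. The robber has exits to a refuge, and guarding them forces the cops to operate a slow counter. We add a hidden bit, which the cops must guess at almost every step of the counter. One wrong guess cancels all their progress.

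### 5.1. The graph

Fix $k,m\ge2$. We use $11k-3$ *colours*:

$$\alpha(i,b),\quad\beta(i,a,b)\quad(i\in[k]),\qquad\qquad\gamma(i,a)\quad(i\in[k-1]),$$

where $a\in\mathbb Z_3$ and $b\in\{0,1\}$. Choose a prime $q$ with $11k\le q\le22k$, and identify the colours with distinct elements of $\mathbb F_q$. The graph $G_{k,m}$ has four parts.

**The refuge.** Its vertices are the triples $(s,x,y)$, where $s\in\{0,1\}$, $x$ is a colour and $y\in\mathbb F_q$. We make $(0,x,y)$ and $(1,x',y')$ adjacent when $y+y'=xx'$.

There are $2q$ vertices of each colour $x$, and every vertex has exactly one neighbour of each colour. The refuge is bipartite, and two of its vertices have at most one common neighbour in it. So a cop in the refuge guards at most two vertices of each colour, and at most one refuge neighbour of any other refuge vertex.

**The gears.** For $i\in[k]$, gear $i$ has one *ordinary* vertex for each *position* $x\in\mathbb Z_{3m}$ and each *bit* $b\in\{0,1\}$. It also has a vertex $s_i$, which has position $0$ and carries both bits. Two vertices of the same gear are adjacent if their positions are equal or consecutive. A vertex with position $x$ has *phase* $x\bmod3$ and *sector* $\lfloor x/m\rfloor\bmod3$.

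**The ladder.** It has one *ordinary* vertex for each *level* $\ell\in\{-2m,\dots,2m\}$ and each bit. For every refuge vertex $v$ it also has a *door* $d_v$ at level $0$. The bit of $d_v$ is the bit in the colour of $v$, or $0$ if $v$ has a $\gamma$-colour. Two ladder vertices are adjacent if their levels differ by at most 1.

**The vertex $w$.** This is one additional vertex.

A vertex outside the refuge is *joined to* a colour if it is adjacent to all refuge vertices of that colour. The edges between the parts are exactly the following.

- A vertex of gear $i$ carrying bit $b$ is joined to $\alpha(i,b)$, and to $\beta(i,a,b)$ for all $a$.
- The vertices of gear $i$ with sector other than $a$, and those of gear $i+1$ with phase $a$, are joined to $\gamma(i,a)$.
- A ladder vertex with level $\ell$ and bit $b$ is joined to $\beta(i,\ell\bmod3,b)$ for all $i$, and to all $\gamma$-colours. The door $d_v$ is also adjacent to $v$.
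- An ordinary vertex of gear $k$ with sector $a$ is adjacent to all ladder vertices with level $\ell\not\equiv a\pmod3$.
- The vertex $w$ is adjacent to all gear and ladder vertices, and is joined to all $\gamma$-colours.

Every vertex is within distance 2 of $w$. The refuge has at most $484k^2$ vertices, so

$$|V(G_{k,m})|\le968k^2+k(6m+1)+2(4m+1)+1\le970k^2+10km. \tag{2}$$

If there is exactly one cop on each gear and none elsewhere, the second rule has the following consequence.

> ($\ast$) If the sector of the cop on gear $i$ equals the phase of the cop on gear $i+1$, then all three colours $\gamma(i,\cdot)$ are entirely guarded. Otherwise one of them is entirely unguarded.

### 5.2. The strategies

**Lemma 5.3.** *On $G_{k,m}$, $k$ cops capture the visible robber.*

*Proof.* Cop $i$ starts at $s_i$. The cops then guard the refuge, $w$ and every $s_i$. So the robber must start on the ladder or at an ordinary gear vertex.

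Suppose that some turn starts with one cop on each gear and the robber at an ordinary vertex of gear $i$ with bit $b$. Cop $i$ moves to the ordinary vertex with her current position and bit $b$, and another cop moves to $w$. These two cops guard the robber's whole closed neighbourhood, so he loses.

As long as turn $t$ starts with the robber on the ladder, say with bit $b$, cop $i$ moves to the ordinary vertex of gear $i$ with position $\lfloor t/m^{i-1}\rfloor \bmod 3m$ and bit $b$. The cops now guard $w$, all colours with bit $b$ and, by ($\ast$), all $\gamma$-colours. This includes all refuge neighbours of the robber, even if he is at a door.

His other neighbours outside the ladder are ordinary gear vertices, where he loses. So he must remain on the ladder, at a level $\ell_t\equiv\lfloor t/m^k\rfloor\pmod3$. The difference $\ell_t-\lfloor t/m^k\rfloor$ is a multiple of 3 that changes by at most 2 per turn, so it is constant. As the ladder is finite, this cannot continue forever. $\square$

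**Lemma 5.4.** *We have $c(G_{k,m})=k$ and $ct_i(G_{k,m})\ge2^{m^{k+1}-1}$.*

*Proof.* Let there be at most $k$ cops. Between runs the robber is at a refuge vertex $v$. In turn $0$ he acts as if he stood on an unoccupied refuge vertex.

After the cops' move, consider the $2k$ neighbours of $v$ with an $\alpha$-colour. A cop at $s_i$ guards two of them, and any other cop guards at most one. Unless the cops occupy all of $s_1,\dots,s_k$, one of these neighbours is unguarded and the robber moves there. In particular he evades $k-1$ cops forever, so $c(G_{k,m})=k$ by Lemma 5.3.

If the cops do occupy $s_1,\dots,s_k$, he begins a run by moving to $d_v$. We number the cops by their gears. During the run he maintains integers $x_1,\dots,x_k$, initially zero, such that at the end of each turn:

> Cop $i$ is on gear $i$ at position $x_i\bmod 3m$. We have $x_{i+1}=\lfloor x_i/m\rfloor$ for $i<k$. The robber is on the ladder at level $\ell=\lfloor x_k/m\rfloor$.

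Then no ladder vertex with level congruent to $\ell$ modulo 3 is guarded. Let $b$ be the robber's bit. After the cops' next move there are three cases.

(1) *Some cop $i$ is not at a vertex of gear $i$ carrying $b$.* No other cop can have reached gear $i$, and no cop can have reached a level congruent to $\ell$. So no cop is at a vertex joined to $\beta(i,\ell\bmod3,b)$. Each cop therefore guards at most two of the $2q>2k$ vertices of this colour. The robber moves to an unguarded one, and the run ends.

(2) *Case (1) does not apply, but the sector of some cop $i<k$ differs from the phase of cop $i+1$.* By ($\ast$) some $\gamma$-colour is unguarded. The robber moves to a vertex of that colour, and the run ends.

(3) *Otherwise*, he changes each $x_i$ by at most 1 to match the new position of cop $i$. Each difference $x_{i+1}-\lfloor x_i/m\rfloor$ is now a multiple of 3 of absolute value at most 2, and hence zero. The new level $\ell'=\lfloor x_k/m\rfloor$ differs from $\ell$ by at most 1. If $|\ell'|>2m$, the run fails. If not, he moves to the ordinary vertex of level $\ell'$ with a fresh uniformly random bit.

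Call a turn of the run a *test* if the robber drew a random bit in the preceding turn and cop 1 now moves to, or stays at, an ordinary vertex of gear 1. Her move is independent of that bit. So each test ends the run through case (1) with conditional probability at least $1/2$.

Since $\ell'=\lfloor x_1/m^k\rfloor$, failure requires $|x_1|>2m^{k+1}$. In a failing run, $|x_1|$ therefore takes each of the values $2,3,\dots,2m^{k+1}+1$ in case (3). At least $m^{k+1}$ of these values are not divisible by $3m$, and each of those is first reached in a test. So a run fails with probability at most $2^{-m^{k+1}}$, and Lemma 2.4 applies. $\square$

*Proof of Theorem 5.1.* The upper bound is Theorem 3.2(a). For the lower bound take $m=\lfloor n/(20k)\rfloor\ge n/(21k)$. By (2), $G_{k,m}$ has at most $n$ vertices.

Put $A=(n/(25k))^{k+1}$. Then $A\ge n^{3/2}$ and $m^{k+1}\ge(25/21)^3A\ge3A/2$. By Lemmas 2.3 and 5.4,

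$$\log F_i(G_{k,m})\ge m^{k+1}-1-3\log n\ge A.\qquad\square$$

## 6. Additional Cops Need Not Help

The construction of Section 5 depends on every cop being needed to guard exits. We now build a different counter, which additional cops cannot speed up. It also forces the cops to guess almost the entire position of the robber in every turn.

**Theorem 6.1.** *Let $K\ge k\ge1$ and $m,h\ge2$ be integers with $h\ge800kK^2\ln h$. There is a graph $G$ with $h(k(m-1)+2)$ vertices, diameter at most 3 and $c(G)=k$ such that, whenever $k\le K'\le K$,*

$$ct^{(K')}(G)=m^k+1\qquad\text{and}\qquad ct_i^{(K')}(G)\ge\frac12\Big(\frac h{64kK^2}\Big)^{m^k}.$$

**Corollary 6.2.** *For every $0<\varepsilon<1$ there are arbitrarily large graphs with $\hat T\ge2^{n^{\varepsilon/7}}$ and $ct_i(G)\ge U(G)^{1-\varepsilon}$.*

*Proof.* Take $m=2$ and $K=k=\lfloor h^{\varepsilon/5}\rfloor$, and let $h\to\infty$. Then $n=h^{1+\varepsilon/5+o(1)}$ and $\hat T=2^k+1$. Since $\Delta+1\le n$ and $D\le3$,

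$$\log U(G)\le(1+\varepsilon/5+o(1))\,\hat T\log h.$$

On the other hand, $\log ct_i(G)\ge(1-3\varepsilon/5-o(1))\,\hat T\log h$. $\square$

**Corollary 6.3.** *Fix $0<\varepsilon<1/3$. For all large $n$ there is a graph with at most $n$ vertices, diameter at most 3 and cop number $k=\lfloor n^{\varepsilon/2}\rfloor$ such that, for $K=\lfloor n^{1/2-\varepsilon}\rfloor$,*

$$ct^{(K)}(G)=ct(G)=2^k+1\qquad\text{and}\qquad ct_i^{(K)}(G)\ge2^{2^k}.$$

*Proof.* Take $m=2$ and $h=\lfloor n/(k+2)\rfloor$, so that $h/(kK^2)=(1+o(1))n^{\varepsilon}$. $\square$

### 6.1. The graph

We start from an auxiliary oriented graph $H$, whose vertices we call *keys*. It has at most one arc between any two keys. For a set $S$ of keys, $N_H[S]$ is its closed neighbourhood with orientations ignored.

**Lemma 6.4.** *Let $d=h/(64kK)$. There is an oriented graph $H$ on $h$ keys, with arcs labelled by $0,1,\dots,k$, that has the following property. For every key $\kappa$, every label $j$ and every set $S\not\ni\kappa$ of at most $K$ keys, at least $d$ arcs with label $j$ lead from $\kappa$ to keys outside $N_H[S]$.*

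*Proof.* Independently for each pair of keys, insert an arc with probability $1/(2K)$, with uniformly random direction and label.

Fix $\kappa$, $j$ and $S$. There are at least $h/2$ keys outside $S\cup\{\kappa\}$. Each of them is the head of a suitable arc independently, with probability at least

$$\frac1{2K}\cdot\frac1{2(k+1)}\Big(1-\frac1{2K}\Big)^K\ge\frac1{16kK}.$$

The expected number of suitable arcs is thus at least $2d$. By Chernoff's bound, there are fewer than $d$ with probability at most $e^{-d/4}<h^{-3K}$. There are at most $h(k+1)h^K\le h^{3K}$ triples $(\kappa,j,S)$, so some outcome works for all of them. $\square$

Let $Q$ be the set of *states*

$$Q=\{\star\}\ \cup\ \{(i,x):i\in[k-1],\ x\in[m-1]\}\ \cup\ \{(k,x):0\le x\le m-1\}.$$

For $i<k$ we also write $(i,0)$ for $\star$. Note that $(k,0)\ne\star$ and $|Q|=k(m-1)+2$. The *transitions* $u\to_jv$ with label $j$ are the following.

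- **(T1)** $u\to_j\star$ for all $u$ and $j$.
- **(T2)** $(i,x)\to_j(i,x)$ if $1\le j<i$.
- **(T3)** $(j,x)\to_j(j,x+1)$ if $1\le j\le k$ and $0\le x<m-1$.
- **(T4)** $(j,m-1)\to_jv$ for all $v$, if $1\le j<k$.
- **(T5)** $u\to_0(k,0)$ if $u=\star$ or $u$ has the form $(k,x)$.

The undirected graph $G$ has vertex set $V(H)\times Q$. We call $(\kappa,\star)$ the *post* of $\kappa$. There are three kinds of edges.

- The posts form a clique.
- The post of $\kappa$ is adjacent to all other vertices with key $\kappa$.
- The vertices $(\kappa,u)$ and $(\kappa',v)$ are adjacent whenever $H$ has an arc from $\kappa$ to $\kappa'$ with a label $j$ such that $u\to_jv$.

The diameter is at most 3 because the posts form a dominating clique.

Both players will use digits $x_1,\dots,x_k$. To *apply* a label $j\in[k]$ means to increase $x_j$ by 1 and set $x_1,\dots,x_{j-1}$ to zero. A cop who keeps the same key as the robber can store one digit in her state. A cop who joins the chase later must enter through a post, with digit zero, and so can never get ahead of the count.

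### 6.2. The strategies

**Lemma 6.5.** *On $G$, $k$ cops capture the visible robber within $m^k+1$ turns.*

*Proof.* The cops start on a post, so we may assume that the robber does not. In turn 1 they move to the post of his key and set all digits to zero. After each of their moves, with $\kappa$ denoting the robber's key, cop $k$ will be at the post of $\kappa$ and each cop $i<k$ will be at $(\kappa,(i,x_i))$.

In this position cop $k$ guards all posts and all vertices with key $\kappa$. By (T1) she guards all vertices whose key is an in-neighbour of $\kappa$. By (T5) she guards everything else that the robber can reach along an outgoing arc with label $0$. Moreover, if $1\le j<k$ and $x_j=m-1$, then by (T4) cop $j$ guards everything he can reach along an outgoing arc with label $j$.

Call a move of the robber *safe* if it ends on an unguarded vertex. A safe move must follow an outgoing arc with a label $j\ge1$, and $x_j<m-1$ if $j<k$. The cops then apply $j$, and restore their formation using (T1)–(T3).

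A safe move with label $k$ must change the robber's state from some $(k,x)$ to $(k,x+1)$. A safe move with a smaller label leaves a state $(k,x)$ unchanged. So there are at most $m-1$ safe moves with label $k$, and all digits remain below $m$.

Every safe move increases $\sum_ix_im^{i-1}$, which never exceeds $m^k-1$. The robber therefore makes an unsafe move by turn $m^k$, and is captured by turn $m^k+1$. $\square$

In the next two proofs, $\kappa$ is the robber's key and $S$ is the set of the cops' keys other than $\kappa$, taken after their move. To *follow* label $j$, the robber chooses uniformly at random an arc with label $j$ from $\kappa$ to a key $\kappa'\notin N_H[S]$, and takes $\kappa'$ as his new key. By Lemma 6.4 he has at least $d$ choices. We will use the following fact.

> ($\ast\ast$) A cop with key in $S$ guards no vertex with key $\kappa'$, except possibly the post. A cop at $(\kappa,u)$ guards $(\kappa',v)$ if and only if $u\to_jv$.

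In turn $0$ the robber takes state $(k,0)$ and a uniformly random key outside the closed neighbourhood of the cops' keys. There are at least $d$ such keys, by Lemma 6.4 applied to any key held by no cop. Among the vertices with his key, only the post can then be guarded.

**Lemma 6.6.** *We have $c(G)=k$.*

*Proof.* Against $k-1$ cops, the robber stays in state $(k,0)$. He ends every turn with no vertex that has his key and a state $(k,x)$ being guarded. So after the cops' move none of them is at such a vertex.

Say that a cop with key $\kappa$ *forbids* label $0$ if her state is $\star$, and label $j\in[k-1]$ if her state is $(j,m-1)$. Each cop forbids at most one label, so one of $0,\dots,k-1$ is not forbidden. The robber follows it, using (T5) or (T2). No cop can use (T4) or (T5) on the chosen arc, so by ($\ast\ast$) no vertex $(\kappa',(k,x))$ is guarded.

Thus $c(G)\geq k$, and Lemma 6.5 gives equality. $\square$

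*Proof of Theorem 6.1.* It remains to prove the two lower bounds against $K'\le K$ cops. The robber keeps digits $x_1,\dots,x_k\in\{0,\dots,m-1\}$, initially zero, and his state is always $(k,x_k)$. A run begins in turn $0$. In each later turn he acts as follows.

(1) If no cop is at the post of $\kappa$, he sets all digits to zero and follows label $0$. The current run ends and a new one begins.

(2) Otherwise, let $j$ be the least index with $x_j<m-1$. He applies $j$ and follows label $j$. If there is no such index, the run fails.

These moves are legal by (T5), (T2) and (T3).

Call a state *low* if it is $\star$, or if it is $(i,y)$ with $i<k$ and $y\le x_i$. We claim that, until a run fails, *at the end of each turn every guarded vertex with the robber's key has a low state*.

This holds in turn $0$. If it holds at the end of some turn, then after the next move of the cops every cop with key $\kappa$ has a low state. By ($\ast\ast$), it suffices to check the transitions available to these cops.

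- In case (1) none of them has state $\star$ or a state $(k,x)$, so only (T1) is available.
- In case (2), (T4) is unavailable because $x_j<m-1$. Transition (T2) preserves a state $(i,y)$ with $i>j$, and the digit $x_i$ is unchanged. Transition (T3) can only lead from a low state $(j,y)$, with $j<k$, to $(j,y+1)$, and $x_j$ also increases by 1.

In both cases all resulting states are low for the new digits. This proves the claim. The robber's own state is not low, so his vertex is unguarded.

Each move in case (2) increases $\sum_ix_im^{i-1}$ by exactly 1. So a run fails only if a cop is at the post of the robber's key in each of the $m^k$ turns after it begins.

In particular no run fails before turn $m^k$, whatever the cops know. In the turn of failure the robber stays at his unoccupied vertex, so $T\ge m^k+1$. With Lemma 6.5 this gives $ct^{(K')}(G)=m^k+1$.

Now let the robber be invisible. Given the history before his latest choice, his key is uniform on at least $d$ keys, and the cops' next move is independent of that choice. They reach the correct post with conditional probability at most $K/d=64kK^2/h$. Lemma 2.4 with $\eta=(64kK^2/h)^{m^k}$ completes the proof. $\square$

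**Remark.** For graphs of bounded diameter, the exponent $1/2$ in Corollary 6.3 is best possible. The proof of [5, Theorem 1.2] shows that on such graphs $O(\sqrt n\log^2n)$ cops capture the visible robber in $O(\log n)$ turns. By Lemma 3.1 they capture the invisible robber in expected time $n^{O(\log n)}$.

**Remark.** The lower bounds of Sections 4–6 use only that the robber's most recent random choice is hidden. They remain valid if the cops are told $Y_0,\dots,Y_{t-2}$ before choosing $X_t$.

## 7. Conclusion

We have determined the largest iCOD up to a polynomial factor for cop number 1, and up to a constant factor in the exponent for every larger fixed cop number. We have also shown that (1) cannot be replaced by a smaller fixed power of itself, and that doubly exponential capture times can persist with far more than $c(G)$ cops. The following problems remain open.

(1) *Find the order of $\Phi_1(n)/2^n$.* Corollary 4.2 places it between $n^{-8}$ and $n^2$.

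(2) *For fixed $K>k\ge2$, how large can $\log ct_i^{(K)}(G)$ be when $c(G)=k$?* Theorem 6.1 with $h$ fixed gives $\Omega(n^k)$, and Theorem 3.2 gives $O(n^{k+1})$. The same gap remains for $ct^{(K)}(G)$.

(3) *Prove that $\log\log\Phi(n)=O(\sqrt n\log n)$ without assuming Meyniel's conjecture.*

(4) *Can the iCOD be doubly exponential in a power of $n$ on graphs of bounded degree?*
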